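# FINDING SECOND-ORDER STATIONARY POINTS OF SUM-RATE POWER ALLOCATION TO HIGH ACCURACY IS PLS-COMPLETE, EVEN WITH ZERO–ONE CHANNEL GAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, limits are proved on improving the guarantee of perturbed projected gradient descent (PP-GD) for sum-rate power allocation, one of the applications for which it was proposed. We consider *unit networks*, in which all direct gains, noise powers and power limits equal one and every cross gain is zero or one. When the tolerance $\epsilon$ is written in binary, computing an $\epsilon$-first-order stationary (SS1) point is CLS-complete, and computing an $\epsilon$-second-order stationary (SS2) point is PLS-complete. Both results hold for acyclic interference graphs whose degree is bounded by a large absolute constant. Hence no algorithm finds SS2 points in time polynomial in the network size and $\log(1/\epsilon)$, unless all of PLS is solvable in polynomial time. For unit networks of unrestricted degree, it is NP-hard to find a point at $\ell_\infty$ distance less than $1/2$ from some local optimum. The constant $1/2$ is best possible.

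**Index Terms**— Power allocation, second-order stationary (SS2) points, bound constraints, PLS, CLS

## 1. INTRODUCTION

This paper studies the cost of solving the power allocation problem of a $K$-link interference channel locally. The problem is

$$\underset{0\le p_k\le P_{\max}}{\text{minimize}}\quad f(p)=-\sum_{k=1}^K\log\Big(1+\frac{|h_{kk}|^2p_k}{\sigma_k^2+\sum_{j\ne k}|h_{jk}|^2p_j}\Big).\tag{1}$$

We call an instance a *unit network* if $|h_{kk}|^2=\sigma_k^2=P_{\max}=1$ and all $|h_{jk}|^2\in\{0,1\}$. Such an instance is just a directed graph, with an arc $j\to k$ when link $j$ interferes with link $k$. Its *degree* is the largest number of arcs incident to one link. Three kinds of local solutions are of interest:

- *SS1 points*, at which the projected gradient is small.
- *SS2 points*, at which the Hessian on the free variables is also nearly positive semidefinite.
- *Local optima*, that is, local minimizers of (1), strict or not.

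### 1.1. Motivation

Lu, Zhao, Huang and Hong [1] proposed PP-GD for finding SS2 points under bound constraints, with (1) as a leading application. Their iteration bound is polynomial in the dimension and in $1/\epsilon$. They also gave an example (their Case 3) in which the method stops on the boundary although negative curvature points into the box. It is natural to ask whether an algorithm tailored to (1) could replace $1/\epsilon$ by $\log(1/\epsilon)$, or could get past such boundary points and reach a local optimum.

Unit networks of bounded degree look like the most favorable case. Their Lipschitz constants do not depend on $K$, and their data contain no large or finely specified numbers. On/off local search is easy on them. Switching one link changes $f$ by one of finitely many amounts, so every improving sequence of switches has length $O(K)$. We show that the continuous problem on the same networks is as hard as any polynomial local search problem.

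### 1.2. State of the art

Luo and Zhang [2] proved that solving (1) globally is NP-hard. Practical methods such as WMMSE [3] therefore aim at stationary points. The approach of [1] was extended to linear constraints in [4], again with a bound polynomial in $1/\epsilon$. Hardness of global optimization does not settle the complexity of these local problems.

The relevant classes are PLS (polynomial local search) and its subclass CLS. Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [5]. They also proved that computing an exact KKT point of a rational quadratic on $[0,1]^n$ is CLS-complete [6]. Kontogiannis, Panageas and Pollatos [7] showed that finding approximate SS2 points of general smooth objectives is PLS-complete, already on a two-dimensional box. For quadratic programs, testing local optimality [8] and finding a local minimizer over a polytope [9] are NP-hard. All these reductions are free to design the objective or its coefficients. In a unit network only the graph can be chosen, and to our knowledge the three local problems have not been classified for (1) even with arbitrary gains.

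Our Lemma 1 is a standard rounding argument (cf. [6, 10]). Section 4 adapts the idea of Ahmadi and Zhang [9] of using a non-integer parameter in the Motzkin–Straus program [11]. A work on KKT points of quadratic programs with polynomially bounded coefficients is cited in [12]. We know it only by title, and the first-order half of our Lemma 2 may overlap with it.

### 1.3. Contributions of this work

1. For unit networks of degree at most a large constant, with $\epsilon$ in binary, finding an $\epsilon$-SS1 point is CLS-complete and finding an $\epsilon$-SS2 point is PLS-complete (Theorem 1).
2. For unit networks of unrestricted degree, getting within $\ell_\infty$ distance less than $1/2$ of a local optimum is NP-hard (Theorem 2). The center of the box always achieves distance at most $1/2$.
3. We give a reduction that encodes any box constrained quadratic program in an unweighted interference graph, so that stationary points of either order can be recovered.

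## 2. PROPOSED CONSTRUCTION

### 2.1. Principles of the Proposed Construction

Consider a unit network of degree at most $\Delta\ge1$. Its objective is a difference of two functions of the form $\sum_k\log(1+a_k^Tp)$. In each, the matrix with rows $a_k^T$ is nonnegative and has norm at most $\Delta+1$. Thus $L_1=(\Delta+1)^2$ and $L_2=4(\Delta+1)^3$ are Lipschitz constants for the gradient and the Hessian. Also $-K\log2\le f\le0$.

Following [1], $p$ is an *$\epsilon$-SS1 point* if

$$\big\|P_{[0,1]^K}\big(p-\nabla f(p)/L_1\big)-p\big\|\le\epsilon,\tag{2}$$

where $P$ denotes projection. It is an *$\epsilon$-SS2 point* if, in addition, the principal submatrix of $\nabla^2f(p)$ on the free variables $\{k:0<p_k<1\}$ is $\succeq-\epsilon I$.

The proofs use a coordinatewise version. Let $\phi$ be smooth on the set $0\le y_i\le\bar y_i$, where $\bar y_i=\infty$ is allowed. A feasible $y$ is a *$\delta$-solution of order 1* if, for all $i$,

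$$y_i>\delta\ \Rightarrow\ \partial_i\phi(y)\le\delta,\qquad y_i<\bar y_i-\delta\ \Rightarrow\ \partial_i\phi(y)\ge-\delta.\tag{3}$$

It has *order 2* if also the Hessian on $\{i:\delta<y_i<\bar y_i-\delta\}$ is $\succeq-\delta I$. A $0$-solution is called *exact*. An $\epsilon$-SS1 or $\epsilon$-SS2 point is an $L_1\epsilon$-solution of $f$ of the corresponding order.

The reduction has three steps. We first store the coefficients of a quadratic program in continued fractions, which gives a sparse matrix with small integer entries. We then build a network whose Hessian at a vertex of the box is exactly this matrix, after scaling. Finally we add a long chain of links that keeps the encoded variables nonzero but exponentially small, so that higher-order terms are negligible.

The networks consist of *main* links, which carry the variables, and two kinds of *helpers*.

### 2.2. Jammers

A jammer $j$ receives no interference and interferes with exactly one link $k$. Let $I_k\ge1+p_j$ be the noise plus interference at $k$. Then

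$$-\partial_jf=\frac1{1+p_j}-\frac{p_k}{I_k(I_k+p_k)}\ge\frac1{1+p_j}-\frac1{(1+p_j)(2+p_j)}\ge\frac13 .$$

*Giving a link noise $\nu$*, for an integer $\nu\ge1$, means attaching $\nu-1$ new jammers to it.

### 2.3. Ladders

Let $S$ be a set of main links and let $s=\sum_{i\in S}p_i$. For integers $1\le a<b$, a *ladder* on $S$ consists of links with noise $a,a+1,\dots,b-1$. Each receives interference from all of $S$ and interferes with nobody. Its power therefore affects only its own rate. Together with Section 2.2, this gives

$$\partial_kf\le-\frac1{\Delta+2}\quad\text{on }[0,1]^K\text{ for every helper }k.\tag{4}$$

With the helpers at full power, the rates in a ladder telescope to $\log\frac{b+s}{a+s}$.

Given positive rationals $\alpha,\beta$, choose an integer $c>\alpha^2/\beta$ and put $A_\pm=\frac12(\beta/\alpha\pm\alpha/c)>0$. Let $D$ be a positive integer for which $a=D/A_+$ and $b=D/A_-$ are integers. Up to a constant, $c$ copies of the ladder add to $D^2f$ the function

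$$cD^2\Big[\log\Big(1+\frac{A_+s}D\Big)-\log\Big(1+\frac{A_-s}D\Big)\Big]=\alpha Ds-\frac\beta2s^2+\cdots.\tag{5}$$

So both Taylor coefficients can be prescribed exactly, and $c$ and $A_\pm$ do not depend on $D$.

## 3. COMPLEXITY ANALYSIS

Lemmas 1–4 give the reduction, and Lemma 5 gives the matching upper bounds.

**Lemma 1.** *Given a rational quadratic $\phi$ on $[0,1]^n$ or $\mathbb R^n_+$, one can compute in polynomial time a rational $\delta>0$ such that every rational $\delta$-solution can be turned, in polynomial time, into an exact solution of the same order.*

*Proof.* Let $y$ be a $\delta$-solution with $\delta<1/2$. Put $Z=\{i:y_i\le\delta\}$ and $U=\{i:y_i\ge\bar y_i-\delta\}$. Minimize $\tau\ge0$ over feasible $z$ subject to

$$z_i\le\tau\ \ (i\in Z),\quad z_i\ge\bar y_i-\tau\ \ (i\in U),\quad\partial_i\phi(z)\le\tau\ \ (i\notin Z),\quad\partial_i\phi(z)\ge-\tau\ \ (i\notin U).$$

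The value of this linear program is at most $\delta$. Its bit length is bounded by a polynomial in that of $\phi$, uniformly in $Z$ and $U$ [13]. For a suitable $\delta=2^{-\mathrm{poly}}$ the value is therefore zero, and an optimal $z$ is an exact solution of order 1.

Every nonzero eigenvalue of a principal submatrix of $\nabla^2\phi$ also has modulus at least $2^{-\mathrm{poly}}$. Taking $\delta$ smaller than this bound, order 2 for $y$ implies that the submatrix outside $Z\cup U$ is positive semidefinite. All free variables of $z$ lie outside $Z\cup U$. ∎

Call a symmetric integer matrix $H$ *layered* if its diagonal is positive, its absolute row sums are at most 40, and its indices are assigned levels $\pi_i\in\{0,1,2\}$ such that:

- if $H_{ij}<0$, then $|\pi_i-\pi_j|\le1$;
- if $i\ne j$ and $H_{ij}>0$, then $H_{ij}=1$ and $|\pi_i-\pi_j|=2$;
- each row has at most one positive off-diagonal entry.

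**Lemma 2.** *From a rational quadratic $q$ on $[0,1]^n$ one can compute in polynomial time a layered matrix $H$, with absolute row sums at most 28 and a distinguished index $0$ of level 1, such that*

$$y^THy+y_0^2\ge\|y\|^2/400\quad\text{for all }y\ge0.\tag{6}$$

*Moreover, every rational exact solution of $\phi(y)=\frac12y^THy+y_0^2-y_0$ on the nonnegative orthant can be turned, in polynomial time, into an exact solution of $q$ of the same order.*

*Proof.* Let $\delta$ be given by Lemma 1 for $q$, and let $\gamma>0$ be a small rational. We write $O_q(\cdot)$ for bounds whose hidden factor is independent of $\gamma$ and at most $2^{\mathrm{poly}}$ in the size of $q$. All smallness conditions below are then met by a computable $\gamma=2^{-\mathrm{poly}}$.

*Step 1: a sparse copy of the cube.* Let $v$ consist of variables $t_0,\dots,t_n$ and, for $1\le i\le n$, variables $\bar u_i,u_{i0},\dots,u_{in}$. Index $0$ is $t_0$. Let $Av$ list the linear forms

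$$2t_i-t_{i-1},\qquad u_{i0}+\bar u_i-t_i,\qquad2u_{ij}-u_{i,j-1}\qquad(1\le i,j\le n).\tag{7}$$

Define the affine map $v=\Phi(\xi)$ by

$$t_i=2^{-i},\qquad\bar u_i=2^{-i}(1-\xi_i),\qquad u_{ij}=2^{-i-j}\xi_i.$$

Then $A\Phi(\xi)=0$, and $\Phi(\xi)\ge0$ on $[0,1]^n$.

Let $S$ range over the pairwise disjoint sets $\{u_{i0}\}$, $\{\bar u_i\}$ and $\{u_{ij},u_{ji}\}$ with $1\le i<j$. The polynomials $1$, $\xi_i^2$, $(1-\xi_i)^2$ and $(\xi_i+\xi_j)^2$ span all quadratics. So we can compute rationals $\lambda_S$ with

$$q(\xi)=\text{const}+\tfrac12\Phi(\xi)^TB\,\Phi(\xi),\qquad B=\sum_S\lambda_S\mathbf 1_S\mathbf 1_S^T.$$

*Step 2: continued fractions.* Choose $m=O(\log(1/\gamma))$ with $2^{1-m}\le\gamma^2$. Fix $S$, which we omit from the notation. Start from $\mu_1^*=1-\gamma\lambda_S\in[\frac12,\frac32]$. For $\ell=1,\dots,m$, choose an integer $d_\ell$ such that

$$\mu_{\ell+1}^*=d_\ell-9/\mu_\ell^*\in[\tfrac12,\tfrac32].$$

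Then $7\le d_\ell\le19$, and each step adds $O(1)$ bits. Put $\mu_{m+1}=0$ and $\mu_\ell=9/(d_\ell-\mu_{\ell+1})$. Each map $z\mapsto9/(d_\ell-z)$ sends $[0,2]$ into $(0,\frac95]$ and has Lipschitz constant at most $\frac9{25}$ there. Hence $|\mu_1-\mu_1^*|\le\gamma^2$.

Introduce new variables $w_1,\dots,w_m$ for this $S$, and abbreviate $w_0=\mathbf 1_S^Tv$. Since $d_\ell=9/\mu_\ell+\mu_{\ell+1}$,

$$w_0^2+\sum_{\ell=1}^m\big(d_\ell w_\ell^2-6w_{\ell-1}w_\ell\big)=(1-\mu_1)w_0^2+\sum_{\ell=1}^m\frac9{\mu_\ell}\Big(w_\ell-\frac{\mu_\ell}3w_{\ell-1}\Big)^2.\tag{8}$$

Let $w$ collect all new variables and put $y=(v,w)$. Define $y^THy$ as $\|Av\|^2$ plus the left side of (8), summed over $S$. Let $W(y)$ be the last sum in (8), summed over $S$. Then

$$y^THy=\|Av\|^2+W(y)+\gamma\,v^T\tilde Bv,\qquad\|\tilde B-B\|\le2\gamma.\tag{9}$$

The matrix $H$ is integral with positive diagonal, and its absolute row sums are at most $19+3\cdot3=28$. Its positive off-diagonal entries equal 1 and occur only at the disjoint pairs $(u_{i0},\bar u_i)$ and $(u_{ij},u_{ji})$. Give $u_{ij}$ level 2, 1 or 0 according as $j<i$, $j=i$ or $j>i$. Give $\bar u_i$ level 0 and all other variables level 1. With these levels $H$ is layered.

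*Step 3: proof of (6).* Let $y\ge0$ and $\rho^2=\|Av\|^2+W(y)+t_0^2$. Applying the triangle inequality to the three families in (7) gives, in turn,

$$\|(t_i)_{i\ge1}\|\le2\rho,\qquad\|(u_{i0},\bar u_i)_i\|\le\|(u_{i0}+\bar u_i)_i\|\le3\rho,\qquad\|(u_{ij})_{i,j\ge1}\|\le4\rho.$$

Thus $\|v\|^2\le30\rho^2$. Since $\mu_\ell\le\frac95$, we likewise get $\|w\|\le\frac35(\|w\|+\sqrt2\|v\|)+\rho/2$, so $\|w\|\le13\rho$. Hence $\|y\|^2\le200\rho^2$. Now (6) follows from (9) once $\gamma\|\tilde B\|\le1/400$.

*Step 4: eliminating $w$.* Let $y$ be an exact solution of $\phi$. It is nonzero because $\partial_0\phi(0)=-1$. Complementarity gives $y_0=y^THy+2y_0^2$, which is positive by (6). Divide $y$ by $y_0$. By homogeneity, the result is an exact solution of the same order for $\frac12y^THy$ with $t_0=1$ held fixed.

For fixed $v\ge0$ this function is strictly convex in $w$. Its unconstrained minimizer, given by $w_\ell=\mu_\ell w_{\ell-1}/3$, is nonnegative, so $w$ equals this minimizer. Therefore $\nabla W(y)=0$, and each $w_\ell$ is a fixed positive multiple of $\mathbf 1_S^Tv$.

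The same formulas extend any direction supported on positive coordinates of $v$ to a direction that is supported on positive coordinates of $y$ and on which $W$ vanishes. It follows that $v$ is an exact solution of the same order for $\frac12v^T(A^TA+\gamma\tilde B)v$ with $t_0=1$.

*Step 5: decoding.* Put $\xi_i=\min\{1,2^iu_{i0}\}$. By (7), $|t_i-2^{-i}|\le\|Av\|$ and $|u_{i0}+\bar u_i-2^{-i}|\le2\|Av\|$. Using $v\ge0$ and the last family in (7), we obtain $\|v-\Phi(\xi)\|_\infty\le4\|Av\|$.

For every $\xi'\in[0,1]^n$, the first-order condition in the feasible direction $\Phi(\xi')-v$ reads

$$\|Av\|^2\le\gamma\,\langle\tilde Bv,\Phi(\xi')-v\rangle.\tag{10}$$

Taking $\xi'=\xi$ gives $\|Av\|\le O_q(\gamma)(1+\|Av\|)$, and hence $v=\Phi(\xi)+O_q(\gamma)$. The right side of (10) is nonnegative, so $\langle\nabla q(\xi),\xi'-\xi\rangle\ge-O_q(\gamma)$ for all $\xi'$. Choosing $\xi'=\xi\pm\delta e_i$ whenever feasible yields (3) for small $\gamma$.

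Suppose now that $v$ has order 2. If $\delta<\xi_i<1-\delta$, then $\bar u_i,u_{i0},\dots,u_{in}$ are all at least $4^{-n}\delta-O_q(\gamma)>0$. For $\dot\xi$ supported on such indices, $\dot v=\Phi(\dot\xi)-\Phi(0)$ thus involves only free variables, and $A\dot v=0$. Consequently

$$0\le\dot v^T\tilde B\dot v\le\dot\xi^T\nabla^2q\,\dot\xi+O_q(\gamma)\|\dot\xi\|^2.$$

So $\xi$ is a $\delta$-solution of $q$ of the same order as $y$, and Lemma 1 makes it exact. ∎

**Lemma 3.** *There are absolute constants $\Delta_0$ and $D\ge100$ with the following property. Given a layered $H$ and an index $*$, one can build in polynomial time an acyclic unit network of degree at most $\Delta_0$, consisting of helpers and one main link for each index. With the helpers at full power and $p_i=50^{\pi_i}x_i$, the function $F=(50D)^2f$ satisfies*

$$F(x)=F(0)+\tfrac12x^THx-Dx_*+R(x),\tag{11}$$

$$|\partial_iR(x)|\le\theta r_i^2,\qquad\sum_j|\partial_{ij}R(x)|\le\theta r_i,\tag{12}$$

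*for all feasible $x$. Here $\theta=10^{-5}$ and $r_i=\max\{x_j:H_{ij}\ne0\}$.*

*Proof.* Write $M=50$ and $m_i=M^{\pi_i}$. Give main link $i$ noise $Dm_i$. If $H_{ij}=1$ with $\pi_i=2$ and $\pi_j=0$, add the arc $j\to i$. The rate of such a link $i$ is $\log(1+x_i/(D+x_j/M^2))$. Up to second order it contributes

$$-M^2Dx_i+\tfrac12M^2x_i^2+x_ix_j$$

to $F$. Every other main link contributes the same expression without the last term. This produces all positive off-diagonal entries of $H$.

For each pair with $H_{ij}<0$, use (5) on $s=m_ix_i+m_jx_j$ to contribute

$$\frac D{M^2}s-\frac{|H_{ij}|}{2m_im_j}s^2$$

up to second order. Its cross term is $H_{ij}x_ix_j$.

At this stage the coefficient of $Dx_i$ is at most $-M^2+40<-1$. Since $m_i/m_j\le M$ whenever $H_{ij}<0$, the coefficient of $\frac12x_i^2$ is at least $M^2-40M>H_{ii}$. One more use of (5), on link $i$ alone, raises the first coefficient to $0$ (to $-1$ if $i=*$) and lowers the second to $H_{ii}$. This gives the Taylor polynomial in (11).

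The pairs $(\alpha,\beta)$ used here belong to a finite set that is independent of $H$ and $D$. So all integrality conditions hold when $D$ is a multiple of one absolute constant.

Moreover, $F-F(0)$ is a sum of terms $\kappa D^2\log(1+a^Tx/D)$ with $a\ge0$, where $\kappa$ and the entries of $a$ are bounded independently of $D$. Each term involves one variable, or two variables with $H_{ij}\ne0$. Each variable occurs in a bounded number of terms. The third derivatives of every term are $O(1/D)$, so (12) holds for a large enough constant $D$.

With $D$ fixed, all degrees are bounded. Every arc goes forward in the order: jammers, main links of level 0, other main links, ladder links. ∎

From now on fix $\Delta\ge\Delta_0$.

**Lemma 4.** *For $\phi$ as in Lemma 2, one can compute in polynomial time an acyclic unit network of degree at most $\Delta_0$ and a rational $\epsilon>0$ such that every rational $\epsilon$-SS1 (respectively $\epsilon$-SS2) point yields, in polynomial time, an exact solution of $\phi$ of order 1 (respectively 2).*

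*Proof.* Let $T\ge2$ be chosen below. Append variables $z_1,\dots,z_T$ of level 1. Write $z_0=y_0$ and $x=(y,z_1,\dots,z_T)\in\mathbb R^N$, and define

$$x^T\hat Hx=y^THy+y_0^2+\sum_{\ell=1}^T\big[(z_\ell-z_{\ell-1})^2+z_\ell^2\big].$$

Then $\hat H$ is layered, and $x^T\hat Hx\ge\|x\|^2/400$ for $x\ge0$. Apply Lemma 3 to $\hat H$ with $x_*=z_T$. Put

$$\omega=16^{-T}/100,\qquad\eta=\omega^2/(41N),$$

and let $\epsilon$ be a small enough constant multiple of $\eta/K$.

At an $\epsilon$-SS1 point, (3) and (4) show that every helper has power at least $1-L_1\epsilon$. Raising these powers to 1 changes the gradient and the Hessian by $O(\sqrt K\epsilon)$. The main powers therefore define an $\eta$-solution $x$ of $F$ of the required order.

*Lower bound on the chain.* Each $z_\ell$ ranges over $[0,\frac1{50}]$. Since $\partial F/\partial z_T\le41-D<-1$, we have $z_T\ge\frac1{50}-\eta\ge\frac1{100}$. For $1\le\ell<T$, (12) gives

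$$\frac{\partial F}{\partial z_\ell}\le3z_\ell-z_{\ell-1}-z_{\ell+1}+\theta(z_{\ell-1}+z_\ell+z_{\ell+1})\le4z_\ell-\frac{z_{\ell+1}}2.$$

By (3), either this derivative is at least $-\eta$ or $z_\ell\ge\frac1{50}-\eta$. In both cases $z_\ell\ge z_{\ell+1}/8-\eta$. Downward induction gives $z_\ell\ge16^{\ell-T}/100\ge\omega$ for $1\le\ell\le T$.

*Upper bound on the chain.* For $i\ne*$ we have $x_i\partial_iF\le41\eta$. Indeed, either $x_i\le\eta$ and $\partial_iF\le41$, or $\partial_iF\le\eta$ and $x_i\le1$.

For $0\le\ell<T$, put $E_\ell=\|y\|^2+z_1^2+\dots+z_\ell^2$, and sum $x_i\partial_iF$ over the coordinates appearing in $E_\ell$. The quadratic part of $F$ contributes at least $E_\ell/400-z_\ell z_{\ell+1}$. Since $r_i^2\le\sum_j|\hat H_{ij}|x_j$, the remainder contributes at least $-\theta(40E_\ell+z_\ell z_{\ell+1})$. Thus

$$E_\ell/800\le2z_\ell z_{\ell+1}+\omega^2\le2\sqrt{E_\ell}\,z_{\ell+1}+z_{\ell+1}^2.$$

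This implies $\sqrt{E_\ell}\le Cz_{\ell+1}$ with $C=1601$. Hence $E_{\ell+1}\ge(1+C^{-2})E_\ell$ and $E_{T-1}\le C^2$. We conclude that

$$\|y\|\le Cz_1,\qquad\omega\le z_1\le C(1+C^{-2})^{1-T/2}.\tag{13}$$

*Rescaling.* Put $\tilde y=y/z_1$. For large $T$, (13) keeps every coordinate of $y$ more than $\eta$ below its upper bound. By (11)–(13), for every coordinate $i$ of $y$,

$$\partial_iF(x)=z_1\,\partial_i\phi(\tilde y)+O(z_1^2),\qquad\|\nabla_{yy}^2F(x)-\nabla^2\phi\|=O(z_1).$$

Also $\eta/z_1\le z_1$. So $\tilde y$ is an $O(z_1)$-solution of $\phi$ of the same order as $x$, with an absolute hidden constant.

Let $\delta$ be given by Lemma 1 for $\phi$. By (13), a choice $T=O(\log(1/\delta))$ makes $\tilde y$ a $\delta$-solution, and Lemma 1 makes it exact. Both $K$ and $\log(1/\epsilon)$ are polynomial in the size of $\phi$. ∎

The next proof is a discretization of the descent steps of [1, 4]. See [7] for general objectives.

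**Lemma 5.** *For unit networks of degree at most $\Delta$ and $\epsilon\in(0,1]$ in binary, finding an $\epsilon$-SS2 point is in PLS and finding an $\epsilon$-SS1 point is in CLS. Either point can be found in $O(K^2/\epsilon^3)$ steps of polynomial cost.*

*Proof.* Put $\chi=\epsilon^3/(12L_2^2)$ and $\zeta=\chi/(2K)$. Let $\Psi(p)$ be $f(p)$ plus $\zeta$ times the number of free variables. Suppose that a rational $p$ is not an $\epsilon$-SS2 point. This can be tested exactly, since the derivatives of $f$ are rational functions.

If (2) fails, a projected gradient step lowers $f$ by at least $L_1\epsilon^2/2\ge\chi$.

Otherwise, symmetric Gaussian elimination finds a rational $v$, supported on the free variables, with $v^T\nabla^2f(p)v<-\epsilon\|v\|^2$. Scale it so that $\frac12\le\|v\|\le1$ and $v^T\nabla f(p)\le0$. Take the largest feasible step $\tau\le\epsilon/L_2$ along $v$. By Taylor's theorem, $f$ falls by at least $\epsilon\tau^2/12$. So either $f$ falls by at least $\chi$, or $f$ does not rise and the number of free variables drops.

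In every case $\Psi$ falls by at least $\zeta$. Round the new point to a fixed uniform grid that contains 0 and 1 and has mesh at most $\zeta/(2K(\Delta+1))$. This frees no variable. It changes $f$ by at most $\zeta/2$, because $|\partial_kf|\le\Delta+1$.

A polynomial-time approximation of $\Psi$ to accuracy $\zeta/8$ is therefore a strictly decreasing potential on the grid. This proves membership in PLS for both problems. The step bound follows because $\Psi$ has range $O(K)$.

Finally, (2) asks for an approximate fixed point of a 2-Lipschitz, polynomial-time computable self-map of the cube. That problem is in PPAD [10], so the SS1 problem is in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ [5]. ∎

**Theorem 1.** *(Complexity of stationarity) Fix $\Delta\ge\Delta_0$. Given a unit network of degree at most $\Delta$ and a rational $\epsilon\in(0,1]$ in binary, computing an $\epsilon$-SS1 point is CLS-complete, and computing an $\epsilon$-SS2 point is PLS-complete. Both statements remain true for acyclic networks.*

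*Proof.* Membership is Lemma 5. Lemmas 2 and 4 reduce the search for an exact solution of a rational quadratic on $[0,1]^n$ to the network problem of the same order. For order 1 that search is CLS-hard [6].

For order 2, consider a graph with nonnegative integer edge weights $c_{ij}$. Finding a cut that cannot be improved by moving one vertex is PLS-complete [14]. Let

$$q(\xi)=-\sum_{i<j}c_{ij}(\xi_i+\xi_j-2\xi_i\xi_j)+\frac12\sum_i\xi_i(1-\xi_i).$$

Since $\partial_{ii}q=-1$, an exact solution of order 2 has no free variable, so it is a cut. Its inward derivative in coordinate $i$ is nonnegative, and equals $\frac12$ minus the gain from moving vertex $i$. The gain is an integer, so it is at most zero. ∎

**Remark 1.** An algorithm for these SS2 points with running time polynomial in $K$ and $\log(1/\epsilon)$ thus exists if and only if all of PLS is solvable in polynomial time. The hard instances use an exponentially small $\epsilon$, while Lemma 5 shows that inverse-polynomial tolerances are easy. The constant $\Delta_0$ is very large, and we have not optimized it.

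**Remark 2.** Directed interference is essential for unit networks. Suppose that $j\to k$ implies $k\to j$, and switch on exactly the links of a maximal independent set. A link that is on has $\partial_kf=-\frac12$. A link that is off has $t\ge1$ neighbors that are on, so $\partial_kf=\frac t2-\frac1{1+t}\ge0$. This greedy allocation is an exact SS2 point.

## 4. ILLUSTRATIVE EXAMPLE

We now reproduce the boundary situation of Case 3 in [1] inside a unit network, and show that it cannot be resolved efficiently unless $\mathrm P=\mathrm{NP}$. The degree is unrestricted in this section.

**The network.** Let $G$ be an undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A_G$, and let $2\le r\le n$ be an integer. Put $D=30n^4$, $c=2r-1$ and $\kappa=r-\frac12$.

Take one main link with noise $D$ for each vertex. Add an arc $j\to i$ for each edge $\{i,j\}$ with $j<i$. Then add $c$ ladders on the set of all main links, with $a=2cD/3$ and $b=2cD$. These realize (5) with $\alpha=1$ and $\beta=1/\kappa$. The network is acyclic and has polynomial size.

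By (4), all helpers are at full power at every exact SS1 point. Fix them there, and let $y\in[0,1]^n$ be the main powers. The linear terms cancel, and $F=D^2f$ becomes

$$F(y)=F(0)+\tfrac12y^TQy+R(y),\qquad Q=I+A_G-\mathbf 1\mathbf 1^T/\kappa,$$

where $R$ vanishes to second order at $0$. Each main link contributes at most $2/D$ in modulus to a third partial derivative of $F$. The ladders contribute at most $2cD^2/a^3\le1/D$. All third partial derivatives are thus bounded by $3n/D$, which gives

$$|\partial_iR(y)|\le\frac{\|y\|_1}{10n^2},\qquad\|\nabla^2R(y)\|\le\frac1{10}.\tag{14}$$

Let $p^\circ$ be the allocation with all main links off and all helpers on. It is an exact SS2 point, and the multipliers of all main links vanish there.

**Case 1: $G$ has no independent set of size $r$.** The Motzkin–Straus theorem [11] states that the minimum of $y^T(I+A_G)y$ on the unit simplex is the reciprocal of the independence number. For $y\ne0$ it gives

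$$y^T\nabla F(y)\ge\Big(\frac1{r-1}-\frac1\kappa-\frac1{10n^2}\Big)\|y\|_1^2>0.$$

So $-y$ is a feasible descent direction. Hence $p^\circ$ is the only exact SS1 point. It is therefore the global optimum and the only local optimum.

**Case 2: $G$ has an independent set of size $r$.** Its indicator vector $v$ satisfies $v^TQv=r-r^2/\kappa<0$. Thus $p^\circ$ is not a local optimum. We claim that every local optimum has a main link at full power.

Suppose instead that $y\ne0$ is a local optimum with all $y_i<1$, and let $S$ be its support. Then $\nabla_SF(y)=0$ and $\nabla^2_{SS}F(y)\succeq0$. By (14),

$$(I+A_G)_{SS}\succeq Q_{SS}\succeq-I/10.$$

An induced path on three vertices of $S$ would give a principal submatrix of $I+A_G$ with eigenvalue $1-\sqrt2<-\frac1{10}$. So $G[S]$ is a disjoint union of cliques, say $m$ of them.

Choose one vertex in each clique and add the equations $\partial_iF(y)=0$. The terms $(Qy)_i$ sum to $(1-m/\kappa)\|y\|_1$, so (14) gives $|1-m/\kappa|\le1/(10n)$. But $|\kappa-m|\ge\frac12$, which gives $|1-m/\kappa|>1/(2n)$. This contradiction proves the claim.

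**Theorem 2.** *(Complexity of local optimality) For acyclic unit networks of unrestricted degree, it is NP-hard to compute a point $\hat p$ such that $\|\hat p-p^\star\|_\infty<1/2$ for some local optimum $p^\star$. It is coNP-hard to decide whether a given exact SS2 point in $\{0,1\}^K$ is a local optimum.*

*Proof.* In Case 1 all main coordinates of $\hat p$ are below $1/2$. In Case 2 at least one is above $1/2$. So $\hat p$ decides the NP-complete independent set problem. Also, $p^\circ$ is a local optimum exactly in Case 1. ∎

The strict inequality cannot be relaxed, since $(\frac12,\dots,\frac12)$ is within $\ell_\infty$ distance $1/2$ of every feasible point.

## 5. CONCLUSION AND FUTURE WORK

We have shown two limits on improving the guarantee of [1] for power allocation, both already for zero–one gains. On networks of large constant degree, a running time polynomial in $K$ and $\log(1/\epsilon)$ would solve all of PLS for SS2 points, and all of CLS for SS1 points. On networks of unrestricted degree, no polynomial-time method can guarantee a smaller $\ell_\infty$ distance to a local optimum than the center of the box does, unless $\mathrm P=\mathrm{NP}$.

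Three questions remain open: the smallest degree for which Theorem 1 holds, whether Theorem 2 holds at bounded degree, and whether either result holds for gains given by a geometric path-loss law.
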